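\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\trace}{trace}

\title{On informativity of noisy data with cross-covariance bounds:\\
a short proof without the matrix S-lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steentjes, Lazar and Van den Hof gave linear matrix inequalities (LMIs) for informativity of noisy data under a quadratic cross-covariance bound. The LMIs concern stabilization, $\mathcal H_\infty$ and $\mathcal H_2$ control with a common quadratic Lyapunov function. They were shown to be sufficient for input-output data and, under a Slater condition, necessary for input-state data. We prove all these statements by one short, self-contained argument. A rank-one correction of the instrumental-variable estimate reduces the problem to two quadratic forms, and the multiplier is obtained by maximizing a quotient. No version of the S-lemma or of Petersen's lemma is taken as known. For necessity the argument only requires that some system is compatible with the data. Under this assumption the LMIs are therefore also necessary for input-output data, without a Slater or rank condition.
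\end{abstract}

\section{Introduction}
A finite record of noisy measurements is usually explained by many systems. A controller computed from the record comes with a guarantee only if it works for all of them, and the data are called informative if such a controller exists~\cite{informativity}. Which systems explain the record depends on what is known about the noise. One option, which originates in parameter bounding identification~\cite{hakvoort}, is to bound the sample cross-covariance between the noise and an instrumental signal. For this noise model, Steentjes, Lazar and Van den Hof~\cite{source} derived LMIs that are sufficient for informativity of input-output data \cite[Theorems~1--3]{source}. For input-state data satisfying a Slater condition, they showed that the LMIs are necessary as well \cite[Proposition~1, Remark~2]{source}.

Sufficiency is the easy direction. Necessity is deduced in~\cite{source} from the matrix S-lemma \cite[Theorem~13]{slemma}. That lemma is built on the classical S-lemma~\cite{survey} through two successive perturbation arguments, after which a uniform margin is obtained by extracting subsequences. The closest later work is~\cite{qmi}. There the Slater condition is removed by unifying the matrix S-lemma with a matrix Finsler's lemma \cite[Corollary~4.13]{qmi}, and the result is applied to input-state data \cite[Theorem~5.1]{qmi}; see~\cite{kaminaga} for a further extension. For data of full row rank, an alternative is to parametrize the compatible systems by contractions and to invoke Petersen's lemma~\cite{bisoffi,petersen}. The input-output results in~\cite{behavioral,kristovic} again rely on a matrix S-lemma.

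In this paper we prove the above results of~\cite{source} directly, with the same LMIs. After completing a square, we correct the instrumental-variable estimate by a matrix of rank one and then maximize a quotient of two quadratic forms. The argument involves no separation theorem, no convexity of a quadratic image, no parametrization by contractions and no limit of perturbed problems. It does not distinguish between data that satisfy the Slater condition and data that do not. Apart from linear algebra, it uses only continuity and compactness of the unit sphere. As a by-product, the LMIs turn out to be necessary for input-output data whenever some system is compatible with the data, a question raised for stabilization in \cite[Section~III-A]{source}. Several ingredients have antecedents, which are credited in Remark~\ref{rem:credit}.

\section{Input-output data: cross-covariance bounds}
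We use the setting of~\cite{source}. The system has output $y\in\mathbb R^p$, input $u\in\mathbb R^m$ and unmeasured noise $e\in\mathbb R^p$, and obeys
\[
y(t)=\Theta\col(\zeta(t),u(t))+e(t),\qquad
\zeta(t):=\col\big(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)\big)\in\mathbb R^n,
\]
where $n=(p+m)l$ and $\Theta\in\mathbb R^{p\times(n+m)}$ is unknown. With $\zeta$ as the state,
\begin{equation}\label{eq:ss}
\zeta(t+1)=A_z\zeta(t)+B_zu(t)+He(t),\qquad [A_z\ \ B_z]=J+H\Theta .
\end{equation}
Here $H:=\col(I_p,0)$, and $J=[J_1\ J_2]$ is the known shift matrix given by
\[
J\col(y_1,\dots,y_l,u_1,\dots,u_l,u)=\col(0,y_1,\dots,y_{l-1},u,u_1,\dots,u_{l-1}).
\]
The only property of $J$ and $H$ used in the proofs is $H\neq0$.

\subsection{Cross-covariance noise bounds}
Let the columns of $Y_-$, $Z_-$, $U_-$ and $R_-$ be the samples at $t=0,\dots,N-1$ of $y$, $\zeta$, $u$ and a given instrumental signal $r$. Put $W_-:=\col(Z_-,U_-)$. The noise that $\Theta$ needs in order to explain the data is $E_\Theta:=Y_--\Theta W_-$. The prior knowledge is encoded in a symmetric matrix $Q$, and we define
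\[
S(\Theta):=\begin{bmatrix}I\\R_-E_\Theta^\top\end{bmatrix}^\top
\underbrace{\begin{bmatrix}Q_{11}&Q_{12}\\Q_{12}^\top&Q_{22}\end{bmatrix}}_{=Q}
\begin{bmatrix}I\\R_-E_\Theta^\top\end{bmatrix},\qquad
\Sigma:=\{\Theta\mid S(\Theta)\succeq0\}.
\]
As in~\cite{source}, $Q_{22}\prec0$ is assumed throughout. The elements of $\Sigma$ are the systems \emph{compatible} with the data. In particular, $\Sigma\neq\emptyset$ if the data come from a system of the above form whose noise respects the bound. The data enter the LMIs through
\[
\Lambda:=\begin{bmatrix}H&HY_-R_-^\top\\0&-W_-R_-^\top\end{bmatrix}Q
\begin{bmatrix}H&HY_-R_-^\top\\0&-W_-R_-^\top\end{bmatrix}^\top .
\]
Multiplying out gives, for every $\Theta$,
\begin{equation}\label{eq:graph}
[\,I\ \ H\Theta\,]\,\Lambda\,[\,I\ \ H\Theta\,]^\top=HS(\Theta)H^\top .
\end{equation}

Next we complete the square. Let $\Psi:=-W_-R_-^\top Q_{22}R_-W_-^\top\succeq0$. Since $\ker\Psi=\ker R_-W_-^\top$, the normal equation $\hat\Theta\Psi=-(Q_{12}+Y_-R_-^\top Q_{22})R_-W_-^\top$ has a solution $\hat\Theta$. For $Q_{12}=0$ this is a weighted instrumental-variable estimate. The equation can be written as $(Q_{12}+E_{\hat\Theta}R_-^\top Q_{22})R_-W_-^\top=0$, so the cross terms vanish in expansions around $\hat\Theta$. With $\Omega:=S(\hat\Theta)$ we obtain, for all $\Delta$, $\xi$ and $d$,
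\begin{align}
S(\hat\Theta+\Delta)&=\Omega-\Delta\Psi\Delta^\top,\label{eq:square1}\\
\begin{bmatrix}\xi\\\hat\Theta^\top H^\top\xi+d\end{bmatrix}^\top\Lambda
\begin{bmatrix}\xi\\\hat\Theta^\top H^\top\xi+d\end{bmatrix}
&=\xi^\top H\Omega H^\top\xi-d^\top\Psi d.\label{eq:square2}
\end{align}

\subsection{Output-feedback control}
The controllers considered in~\cite{source}, following~\cite{persis}, compute $u(t)$ linearly from the previous $l$ inputs and outputs. Thus $u=K\zeta$ with $K\in\mathbb R^{m\times n}$, and the closed-loop matrix is $A_K:=A_z+B_zK$. For $P\succ0$, write $L:=KP$ and $G:=\col(P,L)$, so that $A_KP=(J+H\Theta)G$. Each of the three control objectives will be expressed as positive definiteness of
\begin{equation}\label{eq:Pi}
\Pi(\Theta):=\begin{bmatrix}P_0&(J+H\Theta)G\\G^\top(J+H\Theta)^\top&P_1\end{bmatrix},
\end{equation}
for suitable symmetric matrices $P_0$ and $P_1$ that do not depend on $\Theta$.

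\section{Informativity for stabilization}
\subsection{Informativity of input-output data}
\begin{definition}\label{def:stab}
We call the data \emph{informative for quadratic stabilization} if some $K$ and $P\succ0$ satisfy $P-A_KPA_K^\top\succ0$ for every $\Theta\in\Sigma$.
\end{definition}

The multiplier in the LMIs will come from the following classical fact, a variant of Finsler's theorem~\cite{finsler}. We include a proof, which rests on the observation that a quadratic form with a local minimum is nonnegative everywhere.

\begin{lemma}\label{lem:quot}
Let $f$ and $q$ be quadratic forms on a Euclidean space, with $f(v)>0$ whenever $v\neq0$ and $q(v)\geq0$. Then there are $\alpha\geq0$ and $\beta>0$ such that $f(v)-\alpha q(v)\geq\beta\|v\|^2$ for all $v$.
\end{lemma}
\begin{proof}
Choose $\beta>0$ so small that $g(v):=f(v)-\beta\|v\|^2$ is still positive on the compact set $\{\|v\|=1,\ q(v)\geq0\}$. If $g\geq0$ everywhere, take $\alpha=0$. Otherwise the compact set $\{\|v\|=1,\ g(v)\leq0\}$ is nonempty and $q<0$ on it. Let $\alpha\geq0$ be the maximum of $g/q$ on this set, attained at $w$.

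The form $h:=g-\alpha q$ vanishes at $w$. It is nonnegative on the open set $\{q<0\}$, which contains $w$: where $g\leq0$ this follows from the choice of $\alpha$ and homogeneity, and where $g>0$ it follows from $\alpha\geq0$. Hence, for any $v$ and all small $t\neq0$,
\[
2t^2h(v)=h(w+tv)+h(w-tv)\geq0.\qedhere
\]
\end{proof}

The next lemma contains the remainder of the work.

\begin{lemma}\label{lem:main}
Fix $G\in\mathbb R^{(n+m)\times n}$, a symmetric $P_0$ and $P_1\succ0$. If there are $\alpha\geq0$ and $\beta>0$ with
\begin{equation}\label{eq:master}
\begin{bmatrix}P_0-\beta I&0&JG\\0&0&G\\G^\top J^\top&G^\top&P_1\end{bmatrix}
-\alpha\diag(\Lambda,0)\succeq0,
\end{equation}
then $\Pi(\Theta)\succ0$ for all $\Theta\in\Sigma$. If $\Sigma\neq\emptyset$, the converse holds too.
\end{lemma}
\begin{proof}
Let $\Theta\in\Sigma$ and evaluate \eqref{eq:master} at $\col(\xi,\Theta^\top H^\top\xi,\sigma)$. By \eqref{eq:graph},
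\[
\col(\xi,\sigma)^\top\Pi(\Theta)\col(\xi,\sigma)\geq\beta\|\xi\|^2+\alpha\,\xi^\top HS(\Theta)H^\top\xi\geq\beta\|\xi\|^2 .
\]
For $\xi=0$ the left-hand side equals $\sigma^\top P_1\sigma$. Hence $\Pi(\Theta)\succ0$.

Conversely, let $\Pi\succ0$ on $\Sigma\neq\emptyset$. Then $\Omega\succeq0$ by \eqref{eq:square1}. Write a general vector as $\col(\xi,\hat\Theta^\top H^\top\xi+d,\sigma)$. By \eqref{eq:square2}, the LMI \eqref{eq:master} states that $f-\alpha q\geq\beta\|\xi\|^2$ for all $v=(\xi,d,\sigma)$, where
\begin{equation}\label{eq:fq}
f(v):=\col(\xi,\sigma)^\top\Pi(\hat\Theta)\col(\xi,\sigma)+2d^\top G\sigma,\qquad
q(v):=\xi^\top H\Omega H^\top\xi-d^\top\Psi d .
\end{equation}

\emph{Directions not seen in the data.} Let $\Psi k=0$. By \eqref{eq:square1}, $\hat\Theta+ak^\top\in\Sigma$ for every $a\in\mathbb R^p$. The entries of a positive definite matrix are bounded in terms of its diagonal, so $Hak^\top G$ is bounded as a function of $a$. As $H\neq0$, this forces $k^\top G=0$. Thus adding $k$ to $d$ changes neither $f$ nor $q$, and it suffices to consider $d\in\im\Psi$.

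\emph{A rank-one correction.} Let $v\neq0$ satisfy $d\in\im\Psi$ and $q(v)\geq0$, and put $c:=H^\top\xi$. If $d=0$, set $\Delta:=0$. Otherwise $c^\top\Omega c\geq d^\top\Psi d>0$, and we set
\[
\Delta:=\frac{\Omega c\,d^\top}{c^\top\Omega c},\qquad\text{so that}\qquad
\Delta\Psi\Delta^\top\preceq\frac{\Omega c\,c^\top\Omega}{c^\top\Omega c}\preceq\Omega
\]
by the Cauchy--Schwarz inequality. In both cases $\hat\Theta+\Delta\in\Sigma$ and $d=\Delta^\top H^\top\xi$. The last equality shows that $(\xi,\sigma)\neq0$ and that
\[
f(v)=\col(\xi,\sigma)^\top\Pi(\hat\Theta+\Delta)\col(\xi,\sigma)>0 .
\]
Lemma~\ref{lem:quot}, applied on $\mathbb R^n\times\im\Psi\times\mathbb R^n$, now provides $\alpha$ and $\beta$.
\end{proof}

We can now state \cite[Theorem~1]{source} together with its converse. Put $D:=JG=J_1P+J_2L$.

\begin{thm}\label{thm:stab}
Suppose that $P\succ0$, $L\in\mathbb R^{m\times n}$, $\alpha\geq0$ and $\beta>0$ satisfy
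\begin{equation}\label{eq:stab}
\begin{bmatrix}P-\beta I&-D&0&D\\-D^\top&-P&-L^\top&0\\0&-L&0&L\\D^\top&0&L^\top&P\end{bmatrix}
-\alpha\diag(\Lambda,0)\succeq0 .
\end{equation}
Then the data are informative for quadratic stabilization, and $K=LP^{-1}$ stabilizes every compatible system. Conversely, if $\Sigma\neq\emptyset$ and $(K,P)$ is as in Definition~\ref{def:stab}, then \eqref{eq:stab} holds with this $P$, with $L=KP$, and with some $\alpha\geq0$ and $\beta>0$.
\end{thm}
\begin{proof}
Take $P_0=P_1=P$. By a Schur complement, $\Pi(\Theta)\succ0$ is the Lyapunov inequality $P-A_KPA_K^\top\succ0$, which implies that $A_K$ is stable. The quadratic form of \eqref{eq:stab} at $\col(\xi,\eta_1,\eta_2,\sigma+\eta_1)$ equals that of \eqref{eq:master} at $\col(\xi,\eta_1,\eta_2,\sigma)$, so the two LMIs are equivalent. Apply Lemma~\ref{lem:main}.
\end{proof}

\begin{remark}\label{rem:credit}
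The completed square \eqref{eq:square1} is standard~\cite{qmi,bisoffi}, and the unseen directions are removed as in the proof of \cite[Theorem~13]{slemma}. Passing from a vector that satisfies a quadratic inequality to a matrix solution is also the strategy of \cite[Section~4]{qmi}, and rank-one worst-case perturbations are familiar from Petersen's lemma~\cite{petersen}. Obtaining a multiplier as the maximum of a quotient goes back at least to Debreu~\cite{debreu}, for semidefinite $q$; we claim no priority for Lemma~\ref{lem:quot} or its proof. If $R_-W_-^\top$ has full column rank, the converse in Theorem~\ref{thm:stab} also follows from \cite[Lemma~1]{source} and \cite[Corollary~4.13]{qmi}. The economy of the present proof comes from passing to the two forms \eqref{eq:fq} first. One application of Lemma~\ref{lem:quot} then yields both $\alpha$ and $\beta$, even if $\Sigma$ is unbounded or has empty interior.
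\end{remark}

\subsection{Informativity of input-state data}
Now let the state of $x(t+1)=Ax(t)+Bu(t)+e(t)$, $x\in\mathbb R^n$, be measured. Collect $x(0),\dots,x(N-1)$ in $X_-$ and $x(1),\dots,x(N)$ in $X_+$. This system has the form \eqref{eq:ss}, with
\begin{equation}\label{eq:state}
\Theta=[A\ \ B],\qquad H=I,\qquad J=0,\qquad Y_-=X_+,\qquad Z_-=X_- ,
\end{equation}
and $u=Kx$ is a state feedback. The generalized Slater condition of~\cite{source} asks for a matrix $Z$ with $\col(I,Z)^\top\Lambda\col(I,Z)\succ0$. The following statement contains \cite[Proposition~1]{source}.

\begin{proposition}\label{prop:state}
Consider input-state data with $\Sigma\neq\emptyset$, which holds in particular under the generalized Slater condition. The data are informative for quadratic stabilization if and only if \eqref{eq:stab}, with $D=0$, has a solution $P\succ0$, $L$, $\alpha\geq0$, $\beta>0$. For any solution, $K=LP^{-1}$ stabilizes all $[A\ \ B]\in\Sigma$.
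\end{proposition}
\begin{proof}
By \eqref{eq:graph}, the Slater condition says that $S(Z^\top)\succ0$, so $Z^\top\in\Sigma$. The proof of Theorem~\ref{thm:stab} applies to \eqref{eq:state}, since $H\neq0$.
\end{proof}

\begin{remark}
The assumption $\Sigma\neq\emptyset$ cannot be omitted. If all data are zero and $Q_{11}=-I$, then $\Sigma=\emptyset$ and informativity holds vacuously. However, the left-hand side of \eqref{eq:stab} then has the diagonal block $-P\prec0$.
\end{remark}

\section{Including performance specifications}
This section covers input-output data and, through \eqref{eq:state}, input-state data. Fix $\gamma>0$ and a performance output $z=C_z\zeta+D_zu$. Put $C_K:=C_z+D_zK$ and $F:=C_KP=C_zP+D_zL$. The standard certificates, with $X\succ0$, for the closed-loop $\mathcal H_\infty$ and $\mathcal H_2$ norms from $e$ to $z$ to be less than $\gamma$ are, respectively~\cite{scherer},
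\begin{gather}
\begin{bmatrix}X&0&A_K^\top X&C_K^\top\\0&\gamma I&H^\top X&0\\XA_K&XH&X&0\\C_K&0&0&\gamma I\end{bmatrix}\succ0,\label{eq:hinf}\\
X-A_K^\top XA_K-C_K^\top C_K\succ0,\qquad\trace H^\top XH<\gamma^2.\label{eq:h2}
\end{gather}

\begin{definition}
We call the data \emph{informative for common $\mathcal H_\infty$ control} (respectively, \emph{common $\mathcal H_2$ control}) \emph{with performance $\gamma$} if some $K$ and $X\succ0$ satisfy \eqref{eq:hinf} (respectively, \eqref{eq:h2}) for every $\Theta\in\Sigma$.
\end{definition}

The LMIs of \cite[Theorems~2 and~3]{source} share the form
\begin{equation}\label{eq:perf}
\begin{bmatrix}P_0-\beta I&0&JG&0\\0&0&G&0\\G^\top J^\top&G^\top&P&F^\top\\0&0&F&\rho I\end{bmatrix}
-\alpha\diag(\Lambda,0,0)\succeq0,\qquad
\begin{bmatrix}P&F^\top\\F&\rho I\end{bmatrix}\succ0,
\end{equation}
with $\rho>0$. Eliminating the block $\rho I$ by a Schur complement shows that \eqref{eq:perf} is equivalent to \eqref{eq:master} together with $P_1\succ0$, where $P_1:=P-\rho^{-1}F^\top F$.

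\begin{thm}\label{thm:hinf}
If \eqref{eq:perf} holds with $\rho=\gamma$ and $P_0=P-\gamma^{-1}HH^\top$ for some $P\succ0$, $L$, $\alpha\geq0$ and $\beta>0$, then the data are informative for common $\mathcal H_\infty$ control with performance $\gamma$. If $\Sigma\neq\emptyset$, the converse holds too.
\end{thm}
\begin{proof}
Let $P=X^{-1}$ and $L=KP$. Multiply \eqref{eq:hinf} on both sides by $\diag(P,I,P,I)$, eliminate the two blocks $\gamma I$, and swap the two remaining block rows and columns. The result is $\Pi(\Theta)\succ0$. If this holds for one $\Theta$, then $P_1\succ0$. Both directions now follow from Lemma~\ref{lem:main}.
\end{proof}

\begin{thm}\label{thm:h2}
Suppose that \eqref{eq:perf} holds with $\rho=1$ and $P_0=P$ for some $P\succ0$, $L$, $\alpha\geq0$ and $\beta>0$, and that a symmetric $Z$ satisfies
\begin{equation}\label{eq:trace}
\begin{bmatrix}Z&H^\top\\H&P\end{bmatrix}\succeq0,\qquad\trace Z<\gamma^2 .
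\end{equation}
Then the data are informative for common $\mathcal H_2$ control with performance $\gamma$. If $\Sigma\neq\emptyset$, the converse holds too.
\end{thm}
\begin{proof}
Let $P=X^{-1}$ and $L=KP$. Multiplied on both sides by $P$, the first inequality in \eqref{eq:h2} becomes $P_1-(A_KP)^\top P^{-1}(A_KP)\succ0$, that is, $\Pi(\Theta)\succ0$. Again, this implies $P_1\succ0$, and Lemma~\ref{lem:main} applies. The first inequality in \eqref{eq:trace} means $Z\succeq H^\top XH$, so \eqref{eq:trace} is solvable exactly when $\trace H^\top XH<\gamma^2$.
\end{proof}

Since the Slater condition implies $\Sigma\neq\emptyset$, these two theorems also contain \cite[Remark~2]{source}.

\section{Numerical example}
The following example can be checked by hand and is not used in the proofs. Let $p=m=l=1$, so that $y(t)=ay(t-1)+b_1u(t-1)+b_0u(t)+e(t)$. Take $N=3$ and
\[
(y(-1),\dots,y(2))=(1,0,0,1),\qquad(u(-1),\dots,u(2))=(0,-1,0,0).
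\]
Choose $r(t)=\col(u(t),u(t-1))$ and $Q=\diag(\tfrac14,-I_2)$. We may take $\hat\Theta=0$, and then $\Omega=\tfrac14$ and $d^\top\Psi d=(d_1-d_3)^2+d_2^2$. The compatible systems form the unbounded cylinder $(a-b_0)^2+b_1^2\leq\tfrac14$. The Slater condition fails because $H\Omega H^\top$ is singular, and the $2\times3$ matrix $R_-W_-^\top$ does not have full column rank.

The kernel of $\Psi$ is spanned by $k=\col(1,0,1)$. The condition $k^\top G=0$ from the proof of Lemma~\ref{lem:main} leaves $K=[-1\ \ 0]$ as the only candidate. For $P_0=P_1=P=\diag(1,2)$, the forms \eqref{eq:fq} satisfy
\[
f-3q=\tfrac14\xi_1^2+\tfrac12\xi_2^2+\tfrac23\big(\sigma_1-\tfrac32\xi_2\big)^2
+3\big(d_1-d_3+\tfrac13\sigma_1\big)^2+2(\sigma_2+d_2)^2+d_2^2 .
\]
Hence \eqref{eq:stab} holds with $\alpha=3$ and $\beta=\tfrac14$, and $u(t)=-y(t-1)$ stabilizes every system in the cylinder.

\section{Concluding remarks}
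The informativity conditions of~\cite{source} for stabilization, $\mathcal H_\infty$ and $\mathcal H_2$ control have been derived from a single lemma with an elementary proof. They are always sufficient. They are necessary as soon as one system is compatible with the data, whether states or outputs are measured. This exactness concerns a Lyapunov function common to all compatible systems and controllers of the form $u=K\zeta$. Parameter-dependent Lyapunov functions and other controller classes are not addressed.

\end{document}
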